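# Sharp moment conditions for sequential Monte Carlo cross-validation with finitely many particles

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Case deletion; cross-validation; Gibbs sampler; hypercontractivity; importance sampling; sequential Monte Carlo; tempering.

*MSC 2000:* Primary 62F15; secondary 65C05.

*Abstract:* A case-deleted posterior can be reached from the full posterior by tempering. For linear regression, Bornn, Doucet & Gottardo (2010) gave a step size at which each incremental weight has a finite $r$th moment, and left open whether the sequential Monte Carlo estimates themselves have finite variance. This paper answers the question for deterministic schedules with Gibbs moves. With a symmetric Gibbs sweep and $s\le n/r$ deleted cases, one explicit condition on the schedule gives the normalizing constant estimate a finite $r$th moment for all proper independent priors and any number of particles. Apart from a boundary case, this condition is also necessary for such a guarantee. The number of steps is logarithmic in the number required previously, and for finite moments of the incremental weights no sequence of bridging distributions is shorter than the best tempered one. For general models with hyperbounded kernels, a trade-off between mixing and the number of steps is derived and shown to be exact in Gaussian models.

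## 1. INTRODUCTION AND MOTIVATION

Bayesian cross-validation needs one posterior distribution for each training set. Reweighting draws from the full posterior avoids refitting, but deleting observations thickens the tails, and the weights may have infinite variance. Peruggia (1997) and Epifani, MacEachern & Peruggia (2008) determined when this happens in the linear model. Remedies include smoothing the weights (Vehtari et al., 2024) and sampling from a mixture of case-deleted posteriors, which gives finite asymptotic variance (Silva & Zanella, 2024). Vehtari & Bockting (2026) develop diagnostics for these methods.

Bornn, Doucet & Gottardo (2010), hereafter BDG, remove the observations gradually using sequential Monte Carlo (SMC), an approach made adaptive by Han & Gelman (2025). Their Theorem 1 takes a number $\alpha>1$ determined by leverage, residuals and sample size. It shows that more than $(r-1)/(\alpha-1)$ equal steps give every incremental weight a finite $r$th moment under the exact tempered distribution. As BDG point out, this does not show that the output of a finite particle system has finite variance.

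General SMC theory does not close the gap. The finite-sample bounds of Cérou, Del Moral & Guyader (2011) and Schweizer (2012) assume bounded weights. Mbalawata & Särkkä (2016) allow unbounded weights whose conditional moments are uniformly bounded, which need not hold here. Marion, Mathews & Schmidler (2023) and Le Fay, Chopin & Vihola (2026) bound error probabilities rather than moments. In fact, as we show in Section 4, the variance can be infinite for every schedule even with uniformly ergodic kernels.

We strengthen the theorem of BDG in three ways. First, a number of steps of order $\log\{1/(\alpha-1)\}$ suffices as $\alpha\downarrow1$, and we find the exact minimum over all bridging sequences. Second, for two classes of Gibbs moves we bound the error of the estimates for every particle number, under conditions that are sharp up to a boundary case. One class allows all the priors of BDG when $n\ge rs$; the other needs a gamma prior on the precision and a coefficient prior with all moments. Third, we treat arbitrary models when the kernels are hyperbounded.

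Section 2 describes the samplers and settles the length of the shortest bridge. Section 3 contains the main result, on regression. Section 4 considers other models and kernels, and Section 5 concludes. Proofs of the theorems are collected in the Appendix.

## 2. SEQUENTIAL MONTE CARLO ALGORITHMS

Let $\pi_0$ be the full posterior of a parameter $\Theta$, and let $w>0$ be proportional to the reciprocal of the likelihood of the deleted cases. Writing $\nu(f)=\int f\,d\nu$, put
$$
\nu_\gamma=w^\gamma\pi_0,\qquad Z(\gamma)=\pi_0(w^\gamma),\qquad \pi_\gamma=\nu_\gamma/Z(\gamma).
$$
We assume $Z(1)<\infty$, so that $\pi_1$ is the case-deleted posterior. A *schedule* is a deterministic sequence $0=\gamma_0<\dots<\gamma_T=1$. Its steps are $\epsilon_t=\gamma_t-\gamma_{t-1}$ and its incremental weights are $w_t=w^{\epsilon_t}$. Let $K_t$ be a Markov kernel leaving $\pi_{\gamma_t}$ invariant.

A *sampler* (Del Moral, Doucet & Jasra, 2006) starts from the empirical measure $\eta_0$ of any number of independent draws from $\pi_0$, with $\widehat Z_0=1$. For $t=1,\dots,T$ it proceeds as follows.

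1. **Reweight.** Set $\widehat Z_t=\widehat Z_{t-1}\eta_{t-1}(w_t)$. Multiply the particle weights by $w_t$ and normalize them.
2. **Resample.** Optionally resample by any unbiased scheme. The decision and the finite number of offspring may depend on the past.
3. **Move.** Move the particles independently by $K_t$, and call the weighted empirical measure $\eta_t$.

The *standard sampler* has $N$ particles and uses multinomial resampling at every step. If $\mathcal F_t$ is the history up to time $t$, every sampler satisfies
$$
E\{\eta_t(f)\mid\mathcal F_{t-1}\}=\frac{\eta_{t-1}(w_tK_tf)}{\eta_{t-1}(w_t)},
\qquad\text{and hence}\qquad
E\{\widehat Z_t\eta_t(f)\}=\nu_{\gamma_t}(f).\tag{1}
$$
In particular, $\widehat Z=\widehat Z_T$ is unbiased for $Z(1)$. Throughout, $r>1$, $\|Y\|_r=(E|Y|^r)^{1/r}$ and $\kappa=\min(1/2,\,1-1/r)$.

### 2.1. The Shortest Sequence of Distributions

The moments of an incremental weight are
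$$
\pi_{\gamma_{t-1}}(w_t^r)=Z(\gamma_{t-1}+r\epsilon_t)/Z(\gamma_{t-1}).\tag{2}
$$
Their finiteness is therefore governed by the single number
$$
\zeta=\max_{1\le t\le T}(\gamma_{t-1}+r\epsilon_t).
$$
With equal steps, only the last step attains this maximum. It is better to let every step attain it.

**Theorem 1.** *Let $\alpha_T=\{1-(1-1/r)^T\}^{-1}$. In any model, the following are equivalent.*

*(a) There are probability measures $P_0=\pi_0,P_1,\dots,P_T=\pi_1$ with $P_t\ll P_{t-1}$ and $dP_t/dP_{t-1}\in L^r(P_{t-1})$ for every $t$.*

*(b) $Z(\alpha_T)<\infty$.*

*(c) All the moments (2) are finite for the schedule*
$$
\gamma_t=\frac{1-(1-1/r)^t}{1-(1-1/r)^T}.\tag{3}
$$

Geometrically spaced temperatures are familiar (Neal, 2001; Chopin, Crucinio & Korba, 2024), and the implication from (a) to (b) iterates the Hölder argument behind the weak triangle inequality for Rényi divergences (Mironov, 2017). Theorem 1 serves as a benchmark, since it assumes exact draws at every level. The next section shows that an implementable sampler attains it.

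## 3. CROSS-VALIDATION

Let $\mathbf y\sim N_n(\mathbf X\boldsymbol\beta,\tau^{-1}\mathbf I)$, where $\mathbf X$ has full column rank and $\boldsymbol\beta$ and $\tau=\sigma^{-2}$ have proper independent priors, both denoted by $\Pi$. We delete a set $S$ of $s$ cases, with rows $\mathbf X_S$ and responses $\mathbf y_S$. Define
$$
Q=|\mathbf y-\mathbf X\boldsymbol\beta|^2,\qquad R=|\mathbf y_S-\mathbf X_S\boldsymbol\beta|^2,\qquad Q_\gamma=Q-\gamma R .
$$
Then $w=\tau^{-s/2}e^{\tau R/2}$ and
$$
\nu_\gamma(d\boldsymbol\beta,d\tau)\propto\tau^{(n-\gamma s)/2}e^{-\tau Q_\gamma/2}\,\Pi(d\boldsymbol\beta)\Pi(d\tau).\tag{4}
$$
The predictive density of the deleted cases is $p_S=(2\pi)^{-s/2}/Z(1)$, estimated by $\widehat p_S=(2\pi)^{-s/2}/\widehat Z$.

Let $H_S=\mathbf X_S(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf X_S^{\mathrm T}$. Let $e$ be the vector of full-data least-squares residuals, and assume $\mathrm{RSS}=|e|^2>0$. For $b\ge0$,
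$$
\Lambda(b):=\sup_{\boldsymbol\beta}\frac{R}{Q+b}
=\lambda_{\max}\Big(H_S+\frac{e_Se_S^{\mathrm T}}{\mathrm{RSS}+b}\Big).\tag{5}
$$
To see this, append the row $(0,\sqrt b)$ to $(\mathbf X,\mathbf y)$. Multiples of the vectors $(\mathbf y-\mathbf X\boldsymbol\beta,\sqrt b)$ are dense in the resulting column space, and the matrix in (5) is the $S$ block of the projection onto that space.

By taking a Schur complement, $\alpha\Lambda(0)<1$ is equivalent to
$$
\alpha\lambda_{\max}(H_S)<1\quad\text{and}\quad \mathrm{RSS}-\alpha e_S^{\mathrm T}(\mathbf I-\alpha H_S)^{-1}e_S>0,
$$
which are conditions (8a) and (8c) of BDG. We assume $\Lambda(0)<1$, as their conditions imply. If $\alpha\Lambda(0)<1$ and $\alpha s\le n$, the integrand in (4) is bounded at $\gamma=\alpha$, so $Z(\alpha)<\infty$. Equal steps $\epsilon<(\alpha-1)/(r-1)$ have $\zeta<\alpha$, so (2) recovers their theorem.

We study the whole algorithm in two settings.

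**(A)** The priors are arbitrary. Each $K_t$ draws $\boldsymbol\beta$, then $\tau$, then $\boldsymbol\beta$ again, from their full conditionals. Put $\alpha^*=1/\Lambda(0)$.

**(B)** The prior of $\tau$ is gamma with shape $a_0/2$ and rate $b_0/2$, and the prior of $\boldsymbol\beta$ has moments of all orders. Each $K_t$ is an arbitrary invariant kernel followed by a draw of $\tau$ from its full conditional. Put $\alpha^*=\min\{1/\Lambda(b_0),(n+a_0)/s\}$.

**Theorem 2.** *Consider setting (A) or (B).*

*(i) Suppose $\zeta<\alpha^*$, and in setting (A) suppose $n\ge rs$. Then $E\widehat Z^r$ is bounded uniformly over all samplers. For the standard sampler there is a finite $C$ such that*
$$
\|\widehat Z-Z(1)\|_r\le CN^{-\kappa}\qquad\text{for every }N\ge1.
$$

*(ii) Suppose $\zeta<\alpha^*$, and in setting (A) suppose $n>rs$. Let $f$ have moments of all orders under $\pi_1$. For the standard sampler there is a finite $C$ such that, for every $N\ge1$,*
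$$
\|\widehat p_S-p_S\|_r+\|\log\widehat p_S-\log p_S\|_r+\|\eta_T(f)-\pi_1(f)\|_r\le CN^{-\kappa}.
$$

*(iii) In setting (A), if $\zeta>\alpha^*$ or $n<rs$, there are proper independent priors for which the standard sampler has $E\widehat Z^r=\infty$ for every $N$. In setting (B), if $\zeta>\alpha^*$, the same conclusion holds whenever the prior of $\boldsymbol\beta$ has full support.*

The theorem determines how many steps are needed. Set
$$
T^*=\frac{\log(1-1/\alpha^*)}{\log(1-1/r)}.
$$
Schedule (3) has $\zeta=\alpha_T$, so every $T>T^*$ suffices. Conversely, for finite $\alpha^*$, the inequality $\zeta\le\alpha^*$ gives $\alpha^*-\gamma_t\ge(1-1/r)(\alpha^*-\gamma_{t-1})$ for all $t$, and hence $T\ge T^*$. Every schedule with $T<T^*$ therefore falls under (iii).

### 3.1. Application to Bayesian Regression

Setting (B) includes a double exponential prior on the coefficients with an independent inverse gamma prior on $\sigma^2$. The coefficients may be updated one at a time, by data augmentation or by Metropolis steps, and no mixing assumption is placed on these updates. The squared prediction error $f=R$ is covered by part (ii).

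For leave-one-out cross-validation of the pollution data ($n=60$), BDG report $\alpha=1.103$, which leads to ten equal steps when $r=2$. Since $\alpha_4=16/15<1.103$, the four temperatures
$$
8/15,\qquad 12/15,\qquad 14/15,\qquad 1
$$
are enough. In either setting they give $\log\widehat p_S$ a mean squared error of at most $C/N$ for every $N$. At $\alpha=1.001$, the comparison is between more than 1,000 steps and 10.

## 4. GENERAL MODELS AND KERNELS

Some condition on the kernels is unavoidable. Let $\Theta_0\sim\pi_0$ and $\Theta_t\sim K_t(\Theta_{t-1},\cdot)$, and let $\Omega=\prod_{t=1}^Tw_t(\Theta_{t-1})$ be the annealed importance weight of Neal (2001). Lemma 1 in the Appendix shows that the standard sampler satisfies
$$
E\widehat Z^r\ge N^{-(r-1)T}E\Omega^r.\tag{6}
$$
If every kernel stays at its current point with probability at least $\delta>0$, then $E\Omega^r\ge\delta^{T-1}Z(r)$. In that case no schedule and no particle number restores a moment that plain importance sampling lacks. This applies even to the uniformly ergodic kernel that draws exactly from $\pi_{\gamma_t}$ with probability $1-\delta$ and otherwise stays put.

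A suitable condition is that $K_t$ improve integrability. Eberle & Marinelli (2013) and Schweizer (2012) used such conditions for SMC with bounded weights. With unbounded weights they yield an exact threshold. Let $\rho_1,\dots,\rho_{T-1}\in(0,1)$ and $\rho_0=\rho_T=0$, and put
$$
c=\sqrt{1-1/r},\qquad \theta_t=\frac{c+\rho_t}{1+c\rho_t},\qquad x_t=\frac1{1+c\rho_t},\qquad z_t=\frac{\rho_t}{c+\rho_t}.
$$
Define $\alpha>1$ by
$$
1-\frac1\alpha=\prod_{t=1}^T\theta_{t-1}\theta_t=\Big(1-\frac1r\Big)\prod_{t=1}^{T-1}\theta_t^2.\tag{7}
$$

**Theorem 3.** *(i) In any model with $Z(\alpha)<\infty$, use the schedule $\gamma_t=\alpha(1-\prod_{j\le t}\theta_{j-1}\theta_j)$. Suppose that, for $1\le t<T$, the kernel $K_t$ has finite norm $D_t$ from $L^{1+c\rho_t}(\pi_{\gamma_t})$ to $L^{1+c/\rho_t}(\pi_{\gamma_t})$. Then every sampler satisfies*
$$
E\widehat Z^r\le Z(\alpha)\prod_{t=1}^{T-1}D_t\Big\{\frac{Z(\alpha)}{Z(\gamma_t)}\Big\}^{x_t-z_t}.\tag{8}
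$$
*For the standard sampler and bounded $f$, both $\|\widehat Z-Z(1)\|_r$ and $\|\eta_T(f)-\pi_1(f)\|_r$ are at most $CN^{-\kappa}$ for every $N$.*

*(ii) Consider any normal linear model with known variance and a nondegenerate normal prior, and write $\pi_{\gamma_t}=N(m_t,\Sigma_t)$. Let*
$$
K_t(\boldsymbol\beta,\cdot)=N\{m_t+\rho_t(\boldsymbol\beta-m_t),\,(1-\rho_t^2)\Sigma_t\}.
$$
*For each $N$, there is a $T$-step schedule for which the standard sampler has $E\widehat Z^r<\infty$ if and only if $Z(\alpha)<\infty$.*

By Gross (1975), a Langevin diffusion whose target satisfies a logarithmic Sobolev inequality meets the hypothesis of (i) with $D_t=1$, and with $\rho_t$ decaying exponentially in the running time. As all $\rho_t\to0$, the exponent $\alpha$ tends to $\alpha_T$ of Theorem 1. As all $\rho_t\to1$, it tends to $r$, the requirement of plain importance sampling.

## 5. EXTENSIONS AND CONCLUSIONS

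Finite moments of the incremental weights do not by themselves give finite moments of SMC estimates. In linear regression, the Gibbs moves of Theorem 2 supply what is missing, and a logarithmic number of steps is then sufficient and, in the sense of part (iii), necessary.

The results assume independent initial draws, a deterministic schedule and a move at every step. The moment bounds allow adaptive resampling, but the rates are proved for multinomial resampling. The constants in Theorem 2 depend on the data, the priors and the schedule, so a schedule longer than the minimum may well have smaller variance. Adaptive schedules and the boundary case $\zeta=\alpha^*$ are not treated.

## APPENDIX

Constants denoted by $C$ may change from line to line and never depend on the particle numbers or the resampling scheme. We use three classical results.

* *Marcinkiewicz–Zygmund inequality.* For independent, identically distributed $Y_i$, we have $\|N^{-1}\sum_iY_i-EY_1\|_r\le C_rN^{-\kappa}\|Y_1\|_r$, where $C_r$ depends only on $r$.
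* *Association inequality* (Esary, Proschan & Walkup, 1967). Let $A$ and $B$ be nonnegative functions of finitely many independent real variables, with $A$ nondecreasing and $B$ nonincreasing in each. Then $E(AB)\le E(A)E(B)$. The one-variable case is due to Chebyshev.
* *Hypercontractivity* (Nelson, 1973). The Gaussian autoregressive kernel with correlation $\rho$ has norm one from $L^p$ to $L^q$ of its invariant law when $1<p\le q$ and $\rho^2(q-1)\le p-1$.

For $f\ge0$, define $\mu_t(f)=E\{\widehat Z_t^r\eta_t(f)\}$. Then $\mu_0=\pi_0$ and $\mu_T(1)=E\widehat Z^r$. Since $\widehat Z_t$ is $\mathcal F_{t-1}$-measurable, (1) gives
$$
\mu_t(f)=E\big\{\widehat Z_{t-1}^r\,\eta_{t-1}(w_t)^{r-1}\,\eta_{t-1}(w_tK_tf)\big\}.\tag{9}
$$

**Lemma 1.** *The standard sampler satisfies (6). Moreover, if the supremum $M$ of $\|\widehat Z\eta_T(|f|)\|_r$ over all samplers is finite, then the standard sampler satisfies*
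$$
\|\widehat Z\eta_T(f)-\nu_1(f)\|_r\le C_r(T+1)MN^{-\kappa}.
$$

*Proof.* For each particle, $\eta_{t-1}(w_t)\ge w_t(\Theta_{t-1}^{(i)})/N$. Thus (9) gives $\mu_t(f)\ge N^{1-r}\mu_{t-1}(w_t^rK_tf)$ for $f\ge0$, and iteration proves (6).

For the second claim we use the usual martingale decomposition (Del Moral, 2004, Chapter 7). Put $h_T=f$ and $h_{t-1}=w_tK_th_t$. By (1), $Y_t=\widehat Z_t\eta_t(h_t)$ is a martingale, which we start at $Y_{-1}=\nu_1(f)$. Given the past, the particles at time $t$ are independent and identically distributed, so
$$
\|Y_t-Y_{t-1}\|_r\le C_rN^{-\kappa}\|\widehat Z_th_t(\Theta_t^{(1)})\|_r .
$$
Now consider the sampler that agrees with the standard one before time $t$, but draws a single particle at time $t$ and continues with that particle alone. It has the same law of $(\widehat Z_t,\Theta_t^{(1)})$. Given its history up to time $t$, its output $\widehat Z\eta_T(|f|)$ has mean at least $\widehat Z_t|h_t(\Theta_t^{(1)})|$. By Jensen's inequality, the norm on the right above is at most $M$. Summing over $t$ completes the proof. ∎

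**Lemma 2.** *Let $Y\ge0$ be a random variable, $\eta$ a random probability measure, $\nu$ a measure, and $V,h$ nonnegative functions. Let $0\le z<x\le1$ and $b=(x-z)/(r-z)$. Suppose that*
$$
E\{Y\eta(f)\}\le L\,\nu(f^{1/x})^x
$$
*whenever $f$ is a positive power of $V$ or of $Vh$. Then*
$$
E\{Y\eta(V)^{r-1}\eta(Vh)\}\le L\,\nu(V^{1/b})^{x-z}\,\nu(Vh^{1/z})^z.
$$
*When $z=0$, we take $h=1$ and omit the last factor.*

*Proof.* Put $d=b(1-z)+z$. Then $(r-1)b+d=x$ and $0<b\le d\le x$. By Jensen's inequality,
$$
\eta(V)^{r-1}\eta(Vh)\le\eta(V^{x/b})^{(r-1)b/x}\,\eta\{(Vh)^{x/d}\}^{d/x}.
$$
The two outer exponents sum to one. Hölder's inequality and the hypothesis therefore bound the required expectation by
$$
L\,\nu(V^{1/b})^{(r-1)b}\,\nu\{(Vh)^{1/d}\}^d.
$$
Writing $Vh=V^{1-z}\cdot V^zh$ and using Hölder's inequality again gives
$$
\nu\{(Vh)^{1/d}\}^d\le\nu(V^{1/b})^{b(1-z)}\,\nu(Vh^{1/z})^z.
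$$
Finally, $(r-1)b+b(1-z)=x-z$. ∎

*Proof of Theorem 1.* Schedule (3) has $\gamma_{t-1}+r\epsilon_t=\alpha_T$ for all $t$. Hence (b) implies (c) by (2), and (c) clearly implies (a).

Assume (a) and put $k=1-1/r$. Hölder's inequality gives $P_t(f)\le CP_{t-1}(f^{1/k})^k$ for $f\ge0$. Iterating,
$$
\pi_1(f)\le C\pi_0(f^{1/k^T})^{k^T},\qquad k^T=1-1/\alpha_T.
$$
Take $f=\min(w,j)^{\alpha_T-1}$ and let $I_j=\pi_0\{\min(w,j)^{\alpha_T}\}$. Then $I_j\le Z(1)\pi_1(f)\le CI_j^{1-1/\alpha_T}$. Thus $I_j$ is bounded in $j$, and (b) follows by monotone convergence. ∎

*Proof of Theorem 2(i) in setting (A).* Fix $t$ and abbreviate $\gamma=\gamma_{t-1}$, $\epsilon=\epsilon_t$, $\eta=\eta_{t-1}$ and $m=(n-\gamma s)/2>0$. Factor the weight as
$$
w_t=VG,\qquad V=\tau^{-\epsilon s/2},\qquad G=e^{\epsilon\tau R/2}\ge1.
$$
We first remove $G$ from (9) by a monotonicity argument, and then control $V$ by Lemma 2.

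*Step 1: monotonicity.* The full conditionals of (4) have monotone likelihood ratios, a property used for Gibbs samplers by Diaconis, Khare & Saloff-Coste (2010). At every temperature, the law of $Q_\gamma(\boldsymbol\beta)$ given $\tau$ is stochastically nonincreasing in $\tau$. Likewise, the law of $\tau$ given $\boldsymbol\beta$ depends only on $Q_\gamma(\boldsymbol\beta)$ and is stochastically nonincreasing in it.

Let $\mathcal D$ be the class of $[0,\infty]$-valued nonincreasing functions of $\tau$ alone. Since $K_t$ begins by redrawing $\boldsymbol\beta$, it maps $\mathcal D$ into $\mathcal D$.

*Step 2: a bound on $G$.* Put $\delta=\{1-\zeta\Lambda(0)\}\mathrm{RSS}>0$, so that $Q_\gamma\ge Q_{\gamma+r\epsilon}\ge\delta$. Let $\ell\ge\delta$ be the essential infimum of $Q_\gamma$ under the prior. The event $\{Q_\gamma<\ell+\delta/2\}$ has positive prior probability. Hence, under $\pi_\gamma$,
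$$
E(G^r\mid\tau)=\frac{\int e^{-\tau Q_{\gamma+r\epsilon}/2}\,\Pi(d\boldsymbol\beta)}{\int e^{-\tau Q_\gamma/2}\,\Pi(d\boldsymbol\beta)}
\le Ce^{\tau(\ell/2-\delta/4)}=:g(\tau)^r.\tag{10}
$$
The function $g$ is increasing. Every draw of $\boldsymbol\beta$ satisfies $Q_\gamma\ge\ell$ almost surely, so Step 1 gives
$$
E\{g(\tau)^r\mid\boldsymbol\beta\}\le C\,\frac{\int\tau^me^{-\tau\delta/4}\,\Pi(d\tau)}{\int\tau^me^{-\tau\ell/2}\,\Pi(d\tau)}<\infty,\tag{11}
$$
uniformly in $\boldsymbol\beta$.

*Step 3: removing $G$.* Let $\mathcal G$ be the history just before the precisions $\tau^{(i)}$ of the particles in $\eta$ are drawn. For $t=1$, let $\mathcal G$ be trivial and regard each initial $\tau^{(i)}$ as drawn before its $\boldsymbol\beta^{(i)}$. Both $\widehat Z_{t-1}$ and the particle weights in $\eta$ are $\mathcal G$-measurable.

Given $\mathcal G$, the $\tau^{(i)}$ are independent. By (11) and Jensen's inequality, $E\{\eta(g)^r\mid\mathcal G\}\le C$. Given also the $\tau^{(i)}$, each $\boldsymbol\beta^{(i)}$ has its full conditional law.

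Take $f\in\mathcal D$ and put $h=K_tf\in\mathcal D$. The conditional Hölder and Minkowski inequalities, together with (10), give
$$
\begin{aligned}
E\{\eta(VG)^{r-1}\eta(VGh)\mid\mathcal G,(\tau^{(i)})_i\}
&\le\eta(Vg)^{r-1}\eta(Vgh)\\
&\le\eta(g)^r\,\eta(V)^{r-1}\eta(Vh).
\end{aligned}
$$
The second line is Chebyshev's association inequality under $\eta$, because $g$ is increasing and $V,Vh\in\mathcal D$.

Now $\eta(g)^r$ is nondecreasing in each $\tau^{(i)}$, while $\eta(V)^{r-1}\eta(Vh)$ is nonincreasing in each. Applying the association inequality given $\mathcal G$, we deduce from (9) that
$$
\mu_t(f)\le C\,E\{\widehat Z_{t-1}^r\,\eta(V)^{r-1}\eta(Vh)\}.\tag{12}
$$

*Step 4: induction.* Put $\xi_t=r(1-\gamma_t)/(r-\gamma_t)$, which decreases strictly from $\xi_0=1$ to $\xi_T=0$. We claim that
$$
\mu_t(f)\le C\,\nu_{\gamma_t}(f^{1/\xi_t})^{\xi_t}\qquad(f\in\mathcal D,\ t<T).\tag{13}
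$$
This holds at $t=0$. Suppose it holds at $t-1$, and apply Lemma 2 to (12) with $\nu=\nu_\gamma$, $x=\xi_{t-1}$ and $z=\xi_t$. The lemma applies because positive powers of $V$ and $Vh$ lie in $\mathcal D$.

Since $r-\xi_t=r(r-1)/(r-\gamma_t)$, we have $b=\epsilon/(r-\gamma)$. Therefore
$$
\nu_\gamma(V^{1/b})=C\iint\tau^{(n-rs)/2}e^{-\tau Q_\gamma/2}\,\Pi(d\boldsymbol\beta)\Pi(d\tau).
$$
This is finite because $n\ge rs$ and $Q_\gamma\ge\delta$.

For $t<T$, the bound $V\le w_t$, Jensen's inequality and invariance give
$$
\nu_\gamma(Vh^{1/z})\le\nu_{\gamma_t}\{(K_tf)^{1/z}\}\le\nu_{\gamma_t}(f^{1/z}).
$$
This proves (13) at $t$. For $t=T$, the same argument with $f=h=1$ and $z=0$ gives $E\widehat Z^r\le C$ for all samplers. Lemma 1 supplies the rate. ∎

*Proof of Theorem 2(i) in setting (B).* Choose $r'>r$ such that $\gamma_{t-1}+r'\epsilon_t<\alpha^*$ for all $t$. Write $F=Q+b_0$ and $\Lambda=\Lambda(b_0)$, and again let $\gamma=\gamma_{t-1}$ and $\epsilon=\epsilon_t$.

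Given $\boldsymbol\beta$, the variable $U=\tau(F-\gamma R)/2$ is gamma under $\pi_\gamma$, with shape $(n+a_0-\gamma s)/2$ and rate one. Since $\tau^{-1}\le F/U$ and $R\le\Lambda F$,
$$
w_t\le F^{\epsilon s/2}G_t,\qquad
G_t=\max(1,U^{-\epsilon s/2})\exp\Big(\frac{\epsilon\Lambda U}{1-\gamma\Lambda}\Big).
$$
The choice of $r'$ gives $r'\epsilon s<n+a_0-\gamma s$ and $r'\epsilon\Lambda<1-\gamma\Lambda$. Thus $E(G_t^{r'}\mid\boldsymbol\beta)$ is a finite constant.

Put $B_t=\eta_{t-1}(G_t^{r'})\ge1$. Every move ends with a draw of $\tau$, so $B_t$ has this constant as its mean given $\mathcal F_{t-2}$, where $\mathcal F_{-1}$ is trivial. Consequently $E(B_1\cdots B_T)\le C$.

Let $b=(1/r-1/r')/T$ and
$$
A=1+\sum_{t=1}^T\widehat Z_{t-1}\,\eta_{t-1}\big(F^{\epsilon_ts/(2b)}\big).
$$
The marginal of $\boldsymbol\beta$ under $\pi_\gamma$ has density proportional to $(Q_\gamma+b_0)^{-(n+a_0-\gamma s)/2}$ with respect to the prior. This density is bounded, so the marginal has all moments. By (1), $EA\le C$.

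As $b+1/r'<1$, Hölder's inequality under $\eta_{t-1}$ gives
$$
\widehat Z_t\le\widehat Z_{t-1}^{\,1-b}A^bB_t^{1/r'}.
$$
Because $A\ge1$ and $B_t\ge1$, induction yields $\widehat Z\le A^{Tb}(B_1\cdots B_T)^{1/r'}$. Since $Tb+1/r'=1/r$,
$$
\|\widehat Z\|_r\le(EA)^{Tb}\{E(B_1\cdots B_T)\}^{1/r'}\le C
$$
for all samplers. Lemma 1 again supplies the rate. ∎

*Proof of Theorem 2(ii).* We first bound negative moments. At each temperature of the schedule, $Q_\gamma\ge\{1-\Lambda(0)\}\mathrm{RSS}>0$. By the stochastic ordering in Step 1, every positive moment of $\tau$ given $\boldsymbol\beta$ is therefore bounded uniformly in $\boldsymbol\beta$. In both settings, and for any schedule, the inequality $w^{-1}\le\tau^{s/2}$ then gives
$$
E\{\eta_{t-1}(w_t)^{-j}\mid\mathcal F_{t-2}\}\le E\{\eta_{t-1}(\tau^{j\epsilon_ts/2})\mid\mathcal F_{t-2}\}\le C\qquad(j>0).\tag{14}
$$
Successive conditioning shows that each moment of $1/\widehat Z$ is bounded uniformly in $N$.

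The hypotheses of (ii) are strict inequalities. Hence part (i) applies with exponents $r_1$ and $r_2$ for some $r<r_1<r_2$. Let $\bar f=f-\pi_1(f)$, and choose $x\in(0,1)$ with $(1-x)/r_2+x=1/r_1$. Jensen's inequality gives
$$
\widehat Z\eta_T(|\bar f|)\le\widehat Z^{1-x}\{\widehat Z\eta_T(|\bar f|^{1/x})\}^x .
$$
By Hölder's inequality and (1), every sampler therefore satisfies
$$
\|\widehat Z\eta_T(|\bar f|)\|_{r_1}\le\|\widehat Z\|_{r_2}^{1-x}\,\nu_1(|\bar f|^{1/x})^x\le C.
$$
Lemma 1, used with exponent $r_1$, now gives
$$
\|\widehat Z\eta_T(\bar f)\|_{r_1}+\|\widehat Z-Z(1)\|_{r_1}\le CN^{-\kappa}.
$$
Each of the three errors in (ii) is at most $C(1+1/\widehat Z)$ times $|\widehat Z\eta_T(\bar f)|+|\widehat Z-Z(1)|$. One more application of Hölder's inequality finishes the proof. ∎

*Proof of Theorem 2(iii).* By (6), it suffices to show that $E\Omega^r=\infty$.

*The case $\zeta>\alpha^*$.* Suppose $E\Omega^r<\infty$ and let $1<r_0<r$. Writing $w_j$ for $w_j(\Theta_{j-1})$, equation (1) for one particle gives
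$$
Z(\gamma_{t-1}+r_0\epsilon_t)=E\Big(\Omega^{r_0}\prod_{j<t}w_j^{1-r_0}\prod_{j>t}w_j^{-r_0}\Big).
$$
This is finite by (14) and Hölder's inequality. Letting $r_0\uparrow r$, we find that $Z(\alpha)<\infty$ for every $0<\alpha<\zeta$.

On the other hand, take a gamma prior on $\tau$ and a prior of full support on $\boldsymbol\beta$. As in Epifani et al. (2008),
$$
Z(\alpha)\propto\iint\tau^{(n+a_0-\alpha s)/2-1}e^{-\tau(Q_\alpha+b_0)/2}\,d\tau\,\Pi(d\boldsymbol\beta).
$$
This diverges at $\tau=0$ if $\alpha>(n+a_0)/s$. It also diverges if $\alpha>1/\Lambda(b_0)$, since $Q_\alpha+b_0$ is then negative on a nonempty open set. This is a contradiction in setting (B). In setting (A), the same contradiction follows by choosing a normal prior on $\boldsymbol\beta$ and a gamma prior with $b_0$ so small that $1/\Lambda(b_0)<\zeta$, which is possible by (5).

*The case $n<rs$ in setting (A).* Give $\log\tau$ and $\log|\boldsymbol\beta|$ standard Cauchy priors, and give $\boldsymbol\beta$ an independent uniform direction. For small $\delta>0$, let
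$$
I=[\delta,2\delta],\qquad J=\{\boldsymbol\beta:\delta^{-1/2}\le|\boldsymbol\beta|\le2\delta^{-1/2}\}.
$$
Each set has prior probability at least $C^{-1}|\log\delta|^{-2}$, with $C$ independent of $\delta$. Since $\{1-\Lambda(0)\}Q\le Q_\gamma\le Q$ and $\mathbf X$ has full rank, $\delta Q_\gamma$ is bounded above and away from zero on $J$.

For $\tau\in I$, the full conditional of $\boldsymbol\beta$ has normalizing constant $\int e^{-\tau Q_\gamma/2}\Pi(d\boldsymbol\beta)\le1$. It therefore gives $J$ probability at least $C^{-1}|\log\delta|^{-2}$.

For $\boldsymbol\beta\in J$ and $m=(n-\gamma s)/2$, the full conditional of $\tau$ has normalizing constant at most $\sup_\tau\tau^me^{-\tau Q_\gamma/2}\le C\delta^m$. It therefore gives $I$ probability at least $C^{-1}|\log\delta|^{-2}$.

Finally, $\pi_0(J\times I)\ge C^{-1}\delta^{n/2}|\log\delta|^{-4}$. If all draws up to time $T-1$ fall in these sets, then $\Omega\ge(2\delta)^{-s/2}$. Hence
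$$
E\Omega^r\ge C^{-1}\delta^{(n-rs)/2}|\log\delta|^{-6T},
$$
and the right side tends to infinity as $\delta\downarrow0$. ∎

*Proof of Theorem 3.* (i) Using $r=1/(1-c^2)$, we find
$$
r-x_t=rc\,\theta_t,\qquad r-z_t=rc/\theta_t,\qquad z_t<\frac1{1+c}<x_{t-1}.
$$
It follows that
$$
b:=\frac{x_{t-1}-z_t}{r-z_t}=1-\theta_{t-1}\theta_t=\frac{\epsilon_t}{\alpha-\gamma_{t-1}},
\qquad \nu_{\gamma_{t-1}}(w_t^{1/b})=Z(\alpha).
$$
We show by induction that $\mu_t(f)\le L_t\,\nu_{\gamma_t}(f^{1/x_t})^{x_t}$ for all $f\ge0$ and $t<T$, starting from $L_0=x_0=1$. Apply Lemma 2 to (9) with $V=w_t$ and $h=K_tf$. Together with the hypothesis on $K_t$, this gives
$$
\begin{aligned}
\mu_t(f)&\le L_{t-1}Z(\alpha)^{x_{t-1}-z_t}\,\nu_{\gamma_t}\{(K_tf)^{1/z_t}\}^{z_t}\\
&\le L_{t-1}Z(\alpha)^{x_{t-1}-z_t}D_t\,Z(\gamma_t)^{z_t-x_t}\,\nu_{\gamma_t}(f^{1/x_t})^{x_t},
\end{aligned}
$$
which defines $L_t$. At the last step $z_T=0$, and Lemma 2 gives $\mu_T(1)\le L_{T-1}Z(\alpha)^{x_{T-1}}$. Multiplying the factors yields (8).

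The rates follow from Lemma 1 and the inequality
$$
|\eta_T(\bar f)|\le\frac{|\widehat Z\eta_T(\bar f)|+\|\bar f\|_\infty|\widehat Z-Z(1)|}{Z(1)},\qquad \bar f=f-\pi_1(f).
$$

(ii) Nelson's theorem gives $D_t=1$, so (i) proves sufficiency. For necessity, suppose some schedule has $E\widehat Z^r<\infty$. Then $E\Omega^r<\infty$ by (6).

After an affine change of variables and a rescaling of $w$, we may assume that
$$
\pi_0=N(0,\mathbf I),\qquad \log w=\tfrac12\sum_j\lambda_j(\beta_j-a_j)^2,\qquad 0\le\lambda_j<1.
$$
With $\lambda=\max_j\lambda_j$, it suffices to prove $\alpha\lambda<1$. The coordinates evolve independently, and each contributes a factor of at least one to $\Omega$. We may therefore keep only a coordinate with $\lambda_j=\lambda$, whose precision under $\pi_\gamma$ is $1-\gamma\lambda$.

Tilt the law of the chain by $\prod_{j\le t}w_j(\Theta_{j-1})^r$. This variable is integrable because it is at most $\Omega^r$. By induction, the tilted laws of $\Theta_{t-1}$ and $\Theta_t$ are normal with positive precisions. Write these precisions as $(1-\gamma_t\lambda)v_t$ and $(1-\gamma_t\lambda)u_t$, respectively, with $u_0=1$. The weight at time $t$ lowers the precision by $r\epsilon_t\lambda$, and the move is autoregressive. Hence
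$$
(1-\gamma_t\lambda)(r-v_t)=(1-\gamma_{t-1}\lambda)(r-u_{t-1}),\qquad
u_t^{-1}-1=\rho_t^2(v_t^{-1}-1).\tag{15}
$$
In particular, $0<v_t\le u_{t-1}\le1$ for all $t$.

Put $\omega=v_t^{-1}-1\ge0$ and $k=c^2+\rho_t^2\omega^2\ge2c\rho_t\omega$. Then
$$
\frac{r-u_t}{r-v_t}
=\frac{(c^2+\rho_t^2\omega)(1+\omega)}{(1+\rho_t^2\omega)(c^2+\omega)}
=\frac{k+(c^2+\rho_t^2)\omega}{k+(1+c^2\rho_t^2)\omega}\ge\theta_t^2 .
$$
The inequality is immediate when $\omega=0$. When $\omega>0$, the last fraction increases with $k$ because $c^2+\rho_t^2<1+c^2\rho_t^2$, and it equals $\theta_t^2$ at $k=2c\rho_t\omega$.

Multiplying the first identities in (15) over $t$, and using $v_T>0$ and (7), we obtain
$$
1-\lambda=\frac{r-1}{r-v_T}\prod_{t=1}^{T-1}\frac{r-u_t}{r-v_t}
>\Big(1-\frac1r\Big)\prod_{t=1}^{T-1}\theta_t^2=1-\frac1\alpha .
$$
Thus $\alpha\lambda<1$, and so $Z(\alpha)<\infty$. ∎
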